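# TOWER LOWER BOUNDS FOR SHIFTED BARRIER METHODS WITH ADAPTIVE SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

To accelerate their shifted barrier method for linear programming, Gill, Murray, Saunders and Wright proposed three explicit updates for the shifts, and also shifts proportional to the reduced costs. We bound from below the number of subproblems that these strategies need, assuming exact solution of each subproblem and a specified starting point. For the explicit updates, the new shift of a negative variable is kept in a fixed interval, as happens automatically for one of the three. On a problem with $4d+1$ variables and unique nondegenerate solutions, all three converge, but one needs $2^{2^d}$ subproblems and the other two need a tower of exponentials of height $d$. Proportional shifts, safeguarded to keep the iterates a fixed distance from the singularities, need a tower of height $n-4$ on a problem with $n$ variables and two equality constraints. This height is correct to within two, whereas constant shifts need only polynomially many subproblems from the same start.

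## 1. Introduction

Consider the linear program

$$\text{LP}\qquad \underset{x}{\text{minimize}}\ \ c^{\mathsf T}x\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A$ is $m\times n$ of rank $m$, and the feasible region is nonempty and bounded. The *shifted barrier method* of Gill, Murray, Saunders and Wright [GMSW87] starts from positive reduced costs $z^0=c-A^{\mathsf T}\pi^0$. Step $k$ chooses positive *shifts* $s^k$ and solves

$$\underset{x}{\text{minimize}}\ \ c^{\mathsf T}x-\sum_{j=1}^n z_j^{k-1}s_j^k\ln(x_j+s_j^k)\quad\text{subject to}\quad Ax=b. \tag{1.1}$$

The solution is $x^k$, its multiplier vector is $\pi^k$, and $z^k=c-A^{\mathsf T}\pi^k$.

With a constant shift, this is Polyak's modified barrier method [Pol92], whose behavior on linear programs was analyzed by Powell [Pow95]. It is dual to an entropy-like proximal method (see Iusem, Svaiter and Teboulle [IST94] and Polyak and Teboulle [PT97]). The error in the dual objective is $O(1/k)$, but the local rate is in general only linear.

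Section 6 of [GMSW87] seeks a superlinear rate by shrinking the shifts of positive variables, while the shifts of variables near zero stay away from zero. Three explicit updates are suggested:

$$s_j\leftarrow\frac{s_j}{x_j+s_j},\qquad s_j\leftarrow\frac{s_j^2}{x_j+s_j^2},\qquad s_j\leftarrow\frac{s_j^2}{x_j^2+s_j^2}. \tag{1.2}$$

A fourth suggestion, to be used with safeguards, is the *Lagrangian shift* $s_j^k=\mu z_j^{k-1}$. Multiplier-dependent shifts were developed by Conn, Gould and Toint [CGT97]. Related scalings of other multiplier methods are studied in [TB93, BZ97, ATB99].

It is well known that methods with multiplicative updates can linger near non-optimal vertices. Megiddo and Shub [MS89] study such boundary behavior for interior methods. Chen, Li and So [CLS24] show that Bregman methods can stall on a linear program for any prescribed time, provided that the starting point is chosen to depend on that time. Chains of stalls in which each lengthens the next were used by Du et al. [DJL+17] for gradient descent. Doubly exponential lower bounds are known for softmax policy gradient methods [LWCC21] and for learning in potential games [APPS26]. These three works concern nonconvex problems, and we borrow the idea of a chain from this literature. For linear programming, the classical lower bounds are singly exponential [KM72, ABGJ18]. We know of no published lower bound for the updates (1.2), and of no published tower bound for a barrier method on linear programs.

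We show that the accelerated shifts can cost a tower of exponentials. During a stall of $N$ steps, a quadratic update drives the reduced cost of a positive variable down to about $2^{-2^N}$. Suppose that this variable later becomes negative, and that its shift has meanwhile been restored to order one. Its reduced cost then recovers only geometrically, so the next stall lasts about $2^N$ steps.

Section 2 collects known properties of the iteration. Section 3 gives lower and upper bounds for Lagrangian shifts, safeguarded so that $x_j^k+s_j^k\ge\epsilon$. Section 4 treats the updates (1.2), with no such safeguard but with the new shift of a negative variable confined to an interval $[\frac12,M]$. This case is harder, because a variable that reaches its singularity can regain a large reduced cost in one step. Section 5 discusses the scope of the results.

### 1.1. Notation and background

All subproblems are solved exactly. A *run* is a sequence $\{s^k,x^k,z^k\}$ generated as above. Let $x^*$ and $z^*$ be optimal. The *gap* at $z=c-A^{\mathsf T}\pi$ is

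$$V(z)=(x^*)^{\mathsf T}z=c^{\mathsf T}x^*-b^{\mathsf T}\pi,$$

and $V^k=V(z^k)$. Note that $V(z)-V(z')=x^{\mathsf T}(z-z')$ whenever $Ax=b$.

A *basis* $B$ indexes $m$ independent columns of $A$. Its basic solution and reduced costs are $x^B$ and $z^B$, and it is *dual feasible* if $z^B\ge0$. Towers are defined by $\operatorname{tow}_0(u)=u$ and $\operatorname{tow}_{i+1}(u)=2^{\operatorname{tow}_i(u)}$.

## 2. Properties of the Iteration

The optimality conditions for (1.1) give

$$z_j^k=\frac{z_j^{k-1}s_j^k}{x_j^k+s_j^k}>0,\qquad\text{or}\qquad r_j^k\equiv\frac{x_j^k}{s_j^k}=\frac{z_j^{k-1}-z_j^k}{z_j^k}. \tag{2.1}$$

Thus $z_j$ decreases when $x_j>0$ and increases when $x_j<0$. In either case it changes by a factor of at least $1+|x_j^k|/s_j^k$.

**Lemma 2.1.** *Each $x^k$ is a convex combination of basic solutions of $Ax=b$, and*

$$V^{k-1}-V^k=\sum_j\frac{z_j^k(x_j^k)^2}{s_j^k}=\sum_j\frac{z_j^{k-1}(x_j^k)^2}{x_j^k+s_j^k}. \tag{2.2}$$

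**Proof.** Identity (2.2), which appears in [GMSW87], follows from (2.1) and $V^{k-1}-V^k=(x^k)^{\mathsf T}(z^{k-1}-z^k)$. With $D=\operatorname{diag}(s_j^k/z_j^k)$, we have $x^k=DA^{\mathsf T}(\pi^k-\pi^{k-1})$, so that $x^k=DA^{\mathsf T}(ADA^{\mathsf T})^{-1}b$. For every positive diagonal $D$, this vector is a convex combination of basic solutions. This is a standard consequence of the Cauchy–Binet formula that goes back to Dikin; see [BT90]. ∎

The next estimate is the usual proximal one (cf. [IST94, PT97]). It is our benchmark.

**Lemma 2.2.** *(Nonincreasing shifts.) Let $\phi_j(u)=z_j^*\ln(z_j^*/u)-z_j^*+u\ge0$, with $0\ln0=0$. If $s^{k+1}\le s^k$ for all $k$, then*

$$V^k\le\frac1k\sum_j s_j^1\phi_j(z_j^0).$$

**Proof.** From (2.1) and $\ln(1+r)\le r$,

$$s_j^k\big(\phi_j(z_j^k)-\phi_j(z_j^{k-1})\big)\le(z_j^*-z_j^k)x_j^k.$$

Summing over $j$ gives $V^k\le\sum_js_j^k\phi_j(z_j^{k-1})-\sum_js_j^{k+1}\phi_j(z_j^k)$. The right-hand sides telescope, and $V^k$ is nonincreasing. ∎

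## 3. Safeguarded Lagrangian Shifts

We call a run *safe*, with positive constants $\epsilon$ and $M$, if

$$x_j^k+s_j^k\ge\epsilon\quad\text{and}\quad s_j^k\le M\qquad\text{for all }j,k. \tag{3.1}$$

The first inequality is the condition used in [GMSW87, Lemma 4.1] to bound the Hessian of the subproblem.

The least increase in the Lagrangian shift that enforces this inequality is

$$s_j^k=\max\{\mu z_j^{k-1},\ \epsilon-x_j^k\}. \tag{3.2}$$

Although implicit, (3.2) defines a unique step. Substitution in (2.1) gives $z_j^k=\psi_j(x_j^k)$, where $\psi_j$ is continuous and strictly decreasing, with limits $+\infty$ and $0$. The step must therefore minimize, on $Ax=b$, the strictly convex and coercive function $\sum_j\int_0^{x_j}(z_j^{k-1}-\psi_j(\xi))\,d\xi$. This amounts to continuing the logarithm by a quadratic, a device familiar from [BZ97]. Our lower bound does not depend on this particular safeguard.

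### 3.1. Visits to vertices

In this subsection, we assume that the data are integers and that LP is *totally nondegenerate*: $b$ is not in the span of $m-1$ columns of $A$, and no dual feasible $z$ has more than $m$ zeros. Consider a safe run. Let $H\ge2^{14}$ be an upper bound on $n$, $M$, $1/\epsilon$, $V^0$ and the moduli of the $m\times m$ minors of $(A\ \ b)$.

By Cramer's rule, Lemma 2.1 and (3.1),

$$\|x^k\|_\infty\le H,\qquad z^k\le H^2z^{k-1},\qquad \|z-z'\|_\infty\le H^2\|z_B-z'_B\|_\infty \tag{3.3}$$

for any basis $B$ and reduced-cost vectors $z$ and $z'$. Moreover, $1/H\le|x_j^B|\le H$ for $j\in B$, and every nonzero element of $z^B$ has modulus at least $1/H$.

We say that $z$ is *close to* a dual feasible basis $B$ if $\|z_B\|_\infty\le H^{-14}$.

**Lemma 3.1.** *(a) If $B$ is dual feasible and $\|z_B^{k-1}\|_\infty\le H^{-10}$, then $\|x^k-x^B\|_\infty\le1/(2H)$, and both $z_j^{k-1}$ and $z_j^k$ are at least $1/(2H)$ for $j\notin B$.*

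*(b) If $z^{k-1}$ is close to no dual feasible basis, then $V^{k-1}-V^k\ge H^{-20}$.*

**Proof.** (a) By (3.3), $\|z_B^k\|_\infty\le H^{-8}$. Hence, for $j\notin B$, the numbers $z_j^{k-1}$ and $z_j^k$ are within $H^{-6}$ of each other and of $z_j^B\ge1/H$. Relation (2.1) then gives $|x_j^k|\le2H^{-4}$. Solving $Ax^k=b$ for the basic variables gives $\|x^k-x^B\|_\infty\le2H^{-2}$.

(b) Let $\mathcal J=\{j:|x_j^k|\ge H^{-2}\}$. Suppose that $\mathcal J$ contains no basis. Its columns then lie in the span of a matrix $C$ formed from $m-1$ independent columns of $A$. Writing $a_j$ for column $j$, we obtain the contradiction

$$1\le|\det(C\ \ b)|\le\sum_{j\notin\mathcal J}|\det(C\ \ a_j)|\,|x_j^k|<1.$$

Thus $\mathcal J$ contains a basis $B$. If $\|z_B^{k-1}\|_\infty\le H^{-14}$, every element of $z^B$ exceeds $-H^{-12}$, so that $B$ is dual feasible and $z^{k-1}$ is close to it. Hence $z_j^{k-1}>H^{-14}$ for some $j\in B$. Term $j$ of the last sum in (2.2) is at least $H^{-18}/(2H)$. ∎

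A *visit* to $B$ starts at index $k$ if $z^k$ is close to $B$ and no visit is in progress. It ends at the first $l>k$ for which $\|z_B^l\|_\infty>H^{-10}$, and consists of steps $k+1,\dots,l$. At each of these steps, $x_j$ has the sign of $x_j^B$ and modulus at least $1/(2H)$, for all $j\in B$.

**Lemma 3.2.** *At most $H^{21}$ steps lie outside visits, and no basis is visited twice.*

**Proof.** The first statement follows from Lemma 3.1(b). For the second, we use

$$V(z)-V(z^B)=\sum_{j\in B}x_j^Bz_j.$$

When a visit to $B$ ends, each $z_j$ with $x_j^B>0$ is still at most $H^{-14}$, while some $z_j$ with $x_j^B<0$ exceeds $H^{-10}$. The sum is then at most $H^{-12}-H^{-11}<-H^{-12}$. At any point close to $B$, it is at least $-H^{-12}$. Since the gap never increases, the run cannot return. ∎

**Theorem 3.1.** *(Convergence of safe runs.) Under the assumptions of this subsection, the run converges to $(x^*,z^*)$. Suppose also that $z_j^0\ge2^{-H}$ and $s_j^k\ge z_j^{k-1}/H$ for all $j$ and $k$. If there are $v$ dual feasible bases, then*

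$$V^k\le H^{-12}\qquad\text{for }k\ge\operatorname{tow}_{v-1}(2H^{22}).$$

**Proof.** During a visit to a non-optimal basis, some basic reduced cost grows by a factor of at least $1+1/(2H^2)\ge2^{1/(2H^2)}$ per step. Such a visit is therefore finite. By Lemma 3.2, a visit to the optimal basis $B$ eventually starts. From then on, $V^k\le H^{-12}$ and $z_B^k$ decreases geometrically. Thus $z^k\to z^*$. By (2.1) the nonbasic variables tend to zero, so that $x^k\to x^*$.

The additional assumptions give $z_j^k\ge(z_j^{k-1})^2/(2H^2)$, and hence $z_j^k\ge2^{-2H\cdot2^k}$. If the $i$-th visit starts at $k_i$ and its basis is not optimal, then

$$k_{i+1}\le k_i+4H^32^{k_i}+H^{21}\le H^{22}2^{k_i}.$$

The numbers $U_i=2\max\{k_i,H^{22}\}$ satisfy $U_1=2H^{22}$ and $U_{i+1}\le U_i2^{U_i/2}\le2^{U_i}$. There are at most $v$ visits, and the bound follows. ∎

### 3.2. A problem with two equality constraints

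For $n\ge4$, consider

$$\text{minimize}\ \ \sum_{j=1}^nj^2x_j\quad\text{subject to}\quad\sum_{j=1}^nx_j=2,\quad\sum_{j=1}^njx_j=2n-1,\quad x\ge0. \tag{3.4}$$

The reduced costs are the values at $1,\dots,n$ of a monic quadratic. It follows that the dual feasible bases are $B_j=\{j,j+1\}$ for $1\le j\le n-1$. Since $2n-1$ is odd, the problem is totally nondegenerate. The basic solution for $B_j$ is

$$x_j=2j+3-2n,\qquad x_{j+1}=2n-1-2j.$$

Hence $B_{n-1}$ is optimal and $V(z)=z_{n-1}+z_n$. All basic solutions have elements of modulus at most $2n$.

Given $\epsilon$, $M$ and $\mu$, let $H$ be the least power of two that is at least $\max\{2^{14},2n^2,M,1/\epsilon,\mu,1/\mu\}$. We start from

$$z_j^0=(j-1)(j-2)+H^{-50\log_2H}. \tag{3.5}$$

These numbers have $O(\log^2H)$ bits. They satisfy $z_j^0\ge2^{-H}$ and $V^0\le2n^2$, so Section 3.1 applies.

**Theorem 3.2.** *(Lower bound for safe runs.) Consider any run on (3.4) that starts from (3.5) and satisfies (3.1). Assume that, for $k\ge2$,*

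$$s_j^k\le\mu z_j^{k-1}\qquad\text{whenever }x_j^{k-1}\ge1\text{ and }x_j^k\ge1. \tag{3.6}$$

*Then $V^k>1$ for all $k\le\operatorname{tow}_{n-4}(H^{21})$.*

**Proof.** Let $N_j$ be the length of the visit to $B_j$. A visit to $B_1$ starts at index zero. Since reduced costs grow by at most $H^2$ per step, $N_1\ge25\log_2H-5$, and so $2^{N_1}\ge H^{21}$.

Suppose that $B_j$ is visited, where $j\le n-3$ and $2^{N_j}\ge H^{21}$. Throughout this visit $x_{j+1}\ge1$. By (2.1) and (3.6), every step of the visit after the first satisfies $Hz_{j+1}^k\le(Hz_{j+1}^{k-1})^2$. At the end of the visit, therefore,

$$z_{j+1}\le H^{-13\cdot2^{N_j-1}}\le H^{-6\cdot2^{N_j}}.$$

The next visit starts within $H^{21}\le2^{N_j}$ steps, and at that time $z_{j+1}\le H^{-4\cdot2^{N_j}}$. By Lemma 3.1(a), its basis contains $j+1$. By Lemma 3.2 this basis is not $B_j$, so it is $B_{j+1}$.

During the new visit $z_{j+2}$ decreases, so the visit lasts until $z_{j+1}>H^{-10}$. Hence

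$$N_{j+1}\ge2\cdot2^{N_j}-5\ge2^{N_j}.$$

By induction, $N_{n-2}\ge\operatorname{tow}_{n-4}(H^{21})$. The gap at the vertex $B_{n-2}$ is $2$, and at the end of the visit to it the gap is at least $2-H^{-6}$. ∎

**Corollary 3.1.** *Fix $\mu>0$ and $0<\epsilon<1$, and put $M=\max\{3\mu n^3,2n+1\}$, so that $H=O(n^3)$. On (3.4), from the point (3.5), the number $N$ of steps that the method (3.2) needs to reach $V^k\le1$ satisfies*

$$\operatorname{tow}_{n-4}(H^{21})<N\le\operatorname{tow}_{n-2}(2H^{22}).$$

*The gap ultimately converges quadratically. From the same point, the constant shifts $s_j=4n$ give a run with $x_j^k+s_j\ge2n$ that reaches $V^k\le1$ in $O(n^4\log^2n)$ steps.*

**Proof.** We have $z_j=z_j^*+(n-j)z_{n-1}-(n-1-j)z_n\le n^2+nV^0\le3n^3$ along any run. Together with $\|x^k\|_\infty\le2n$, this shows that (3.2) satisfies (3.1). It also satisfies (3.6) and $s_j^k\ge z_j^{k-1}/H$. Theorems 3.1 and 3.2 now apply, with $v=n-1$.

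The two basic variables tend to $1>\epsilon$, so their shifts are eventually $\mu z_j^{k-1}$. Then (2.1) gives $V^k=O((V^{k-1})^2)$. The last statement follows from Lemma 2.2, because $\phi_j(z_j^0)=O(n^2\log^2n)$. ∎

## 4. Explicit Updates for the Shifts

The first two formulas in (1.2) need a convention for negative variables: the first is then unbounded, and the second may be negative or undefined. We fix an integer $M\ge1$ and allow any run in which $s_j^1=1$ and

$$s_j^{k+1}=\frac{(s_j^k)^\nu}{(x_j^k)^\lambda+(s_j^k)^\nu}\ \ \text{if }x_j^k\ge0,\qquad s_j^{k+1}\in[\tfrac12,M]\ \ \text{if }x_j^k<0. \tag{4.1}$$

Here $(\nu,\lambda)$ is $(1,1)$, $(2,1)$ or $(2,2)$. Since $x_j^k>-s_j^k$, the third formula in (1.2) satisfies (4.1) without modification. In all cases $0<s_j^k\le M$, and

$$s_j^{k+1}\ge\tfrac12\quad\text{if }x_j^k\le0,\quad\text{or if }s_j^k\ge\tfrac12\text{ and }x_j^k\le\tfrac14. \tag{4.2}$$

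**Theorem 4.1.** *(Lower bounds for the explicit updates.) For each $M$ there is a constant $\theta>0$ with the following property. For every $d\ge1$ there exist a linear program with $4d+1$ variables and a starting point $z^0>0$, both specified by rationals of $O(d)$ bits, such that:*

*(i) the feasible region is bounded, and the primal and dual solutions are unique and nondegenerate;*

*(ii) every run satisfying (4.1) converges to $(x^*,z^*)$; and*

*(iii) every such run has $V^k\ge1$ and $\|x^k-x^*\|_\infty\ge\theta$ for*

$$1\le k\le2^{2^d}\ \ \text{if }\nu=1,\qquad 1\le k\le\operatorname{tow}_d(2)\ \ \text{if }\nu=2.$$

*From the same point, unit shifts give $V^k\le2^{O(d)}/k$.*

### 4.1. Definition of the problem

Put

$$\alpha=\frac1{8000M^2},\qquad\delta=\alpha^2,\qquad\kappa=\frac{\delta}{20M},\qquad E=\frac{150M}{\delta}.$$

We also need constants that are very large, but depend only on $M$:

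$$C_0=\Big\lceil\frac{\ln(1/\delta)}{\ln(1+\kappa)}\Big\rceil,\qquad\Lambda=(151M)^2+1,\qquad L=(13\Lambda/\alpha)^{2^{C_0+1}}.$$

Choose an integer $G\ge\max\{2E,L\}$ such that $G\delta/(50M)-1\ge L^4/\alpha^2$. Finally, let $\Gamma$ be an integer that is sufficiently large in terms of $M$ and $G$. We write $o(1)$ for a quantity of modulus at most $C\Gamma^{-1/2}$. The constant $C$, and those implied by $O(\cdot)$ below, depend only on $M$ and $G$. In particular, $\Gamma$ is independent of $d$.

*Stage* $i$, for $1\le i\le d$, has nonnegative variables $p_i,q_i,t_i,f_i$. There is one further nonnegative variable $q_{d+1}$. Write $e_0=0$, $e_i=\delta-f_i$ and $\gamma_i=d\,\Gamma^{d+2-i}$. The problem is to minimize $\sum_{i=1}^d\gamma_if_i$ subject to

$$\begin{aligned}
u_i\equiv p_i+q_i&=\alpha+Ee_{i-1}, &&1\le i\le d,\\
g_i\equiv p_i+t_i&=Ge_{i-1}-e_i, &&1\le i\le d,\\
q_{d+1}&=\alpha+Ee_d.
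\end{aligned} \tag{4.3}$$

Feasibility implies $-\alpha/E\le e_i\le\delta$, so the feasible region is bounded.

We denote the reduced cost of a variable by the corresponding capital letter. With the convention $T_{d+1}=0$, the reduced-cost vectors are described by

$$P_i=Q_i+T_i,\qquad F_i=\gamma_i-T_i+EQ_{i+1}+GT_{i+1}, \tag{4.4}$$

and we put $P_{d+1}=Q_{d+1}$.

The point $p_i=t_i=0$, $q_i=\alpha$, $f_i=\delta$ is a basic feasible solution. Its reduced costs are $Q_i=F_i=0$ and $P_i=T_i=\gamma_i+GT_{i+1}>0$. This proves (i), and shows that

$$V=\alpha\sum_iQ_i+\delta\sum_iF_i.$$

The starting point is $Q_i^0=1$ for $i\le d+1$ and $T_i^0=1/G$ for $i\le d$. The last assertion of the theorem now follows from Lemma 2.2.

The stages act in turn. While stage $i$ waits, $p_i$, $q_i$ and $t_i$ are large and their reduced costs collapse, with $T_i$ falling fastest. As stage $i-1$ finishes, $e_{i-1}$ decreases and $t_i$ is pushed below zero by $p_i$. This restores the shift of $t_i$ while $P_i$ is still tiny. When $g_i$ then turns negative, $P_i$ can at most double at each step.

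### 4.2. Analysis of a single step

Unless shown otherwise, primal variables and shifts refer to step $k$. We write $s(p)$ and $r(p)$ for the shift and the ratio (2.1) of a variable $p$.

**Lemma 4.1.** *Suppose that $u_i>0$.*

*(a) If $t_i\ge0$ or $g_i\ge0$, then $p_i>0$. Consequently, $t_i\le\max\{g_i,0\}$.*

*(b) If $t_i<0$, then $q_i>0$.*

*(c) If $s(t_i)\ge\frac12$ and $g_i\ge-\frac14$, then $P_i^k\le2P_i^{k-1}$.*

**Proof.** By (2.1) and (4.4), $r(p_i)$ is a convex combination of $r(q_i)$ and $r(t_i)$ with positive weights. If $t_i<0$ and $q_i\le0$, then $p_i<0$, which contradicts $u_i>0$. This proves (b).

If $p_i\le0$, then $q_i>0$, and hence $r(t_i)<r(p_i)\le0$. This proves (a). Under the assumptions of (c), it also gives $-\frac14\le g_i\le t_i\le r(p_i)/2$. Thus $r(p_i)\ge-\frac12$ whatever the sign of $p_i$, and (c) follows. ∎

**Lemma 4.2.** *(Finished stages.) Suppose that $V^{k-1}\le\gamma_\ell$, where $1\le\ell\le d+1$. For all $i<\ell$, the quantities $p_i$, $t_i$ and $e_i$ are $o(1)$, and step $k$ divides $Q_i$ and $F_i$ by at least $1+\kappa$.*

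**Proof.** For $i<\ell$ we have $F_i^k\le\gamma_\ell/\delta\le\gamma_i/2$, so that $P_i^k\ge T_i^k\ge\gamma_i/2$. By (2.2), $p_i^2$ and $t_i^2$ are at most $2M\Gamma^{i-\ell}$. If $\sqrt\Gamma\ge2G$, the recurrence $e_i=Ge_{i-1}-g_i$ gives $|e_i|\le4\sqrt{2M/\Gamma}$. Hence $q_i$ and $f_i$ are at least $\delta/2$, and (2.1) applies. ∎

For $1\le\ell\le d$, we call step $k$ *regular of level $\ell$* if

1. $V^{k-1}\le\gamma_\ell$ and $F_\ell^{k-1}>\gamma_{\ell+1}$;
2. $Q_i^{k-1}\le2$ for all $i$, and $P_i^{k-1}\le2$ for $i>\ell$; and
3. the shifts of $t_\ell$ and of $f_\ell,\dots,f_d$ at step $k$ are at least $\frac12$.

The progress of stage $\ell$ is measured by $y^k=F_\ell^k/\gamma_\ell$.

**Lemma 4.3.** *(The active stage.) At a regular step of level $\ell$:*

*(a) $t_\ell<0<q_\ell$, $\ -o(1)\le f_\ell\le\delta+o(1)$, $\ P_\ell^k\le2P_\ell^{k-1}$ and $y^k\ge y^{k-1}/2$;*

*(b) $e_\ell\ge\delta y^k/(12M)-o(1)$.*

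*Suppose in addition that*

$$\ell=d,\qquad\text{or}\qquad Ge_\ell\ge2\delta,\qquad\text{or}\qquad s(t_{\ell+1})\ge\tfrac12. \tag{4.5}$$

*Then:*

*(c) $P_{\ell+1}$ decreases in the first two cases of (4.5), and at most doubles in the third; moreover, $f_i=o(1)$ for $i>\ell$, and $P_i$ decreases for $i>\ell+1$;*

*(d) $e_\ell\le16M\delta y^k+o(1)$;*

*(e) if $y^k\ge\frac12$, then $(1+\kappa)T_\ell^{k-1}\le T_\ell^k\le\gamma_\ell$; if $y^{k-1}<\frac12$, then $y^k\le y^{k-1}/(1+\kappa)$.*

**Proof.** For $\ell\le i\le d$ we have $F_i^{k-1}\ge\Gamma$. Put $\Delta_i=T_i^k-T_i^{k-1}$. By (2.1) and (4.4),

$$\frac{f_iF_i^k}{s(f_i)}=F_i^{k-1}-F_i^k=\Delta_i+\beta_i,\qquad\text{where}\quad-GP_{i+1}^k\le\beta_i\le2G. \tag{4.6}$$

Two implications hold for these $i$:

$$f_i\le\delta/2\ \Longrightarrow\ P_{i+1}^k<P_{i+1}^{k-1},\qquad\qquad T_i^k\le\sqrt\Gamma\ \Longrightarrow\ f_i\le o(1). \tag{4.7}$$

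For the first, let $f_i\le\delta/2$. If $i=d$, then $q_{d+1}>0$. If $i<d$, then $u_{i+1}>0$, and $f_{i+1}>-M$ gives $g_{i+1}\ge G\delta/2-\delta-M>0$, so that Lemma 4.1(a) applies. The second implication follows from (4.6) and $F_i^k\ge\gamma_i-T_i^k$.

(a) Lemma 4.2 gives $u_\ell=\alpha+o(1)$ and $f_\ell=\delta+g_\ell+o(1)$. If $t_\ell\ge0$, then $p_\ell>0$ and $f_\ell\ge\delta/2$. In that case $F_\ell$ falls by at least $\kappa\Gamma/2>2G$, and (4.6) gives $\Delta_\ell>0$, contradicting $t_\ell\ge0$. Hence $t_\ell<0<q_\ell$ and $\Delta_\ell>0$.

We now have $\Delta_i\ge-2$ for all $i\ge\ell$. If $f_i<0$, then $F_i^k\ge\Gamma$, and $P_{i+1}^k\le2$ by (4.7). Thus (4.6) yields

$$f_i\ge-o(1)\qquad(\ell\le i\le d). \tag{4.8}$$

In particular $g_\ell\ge-\frac14$, so that $P_\ell$ at most doubles.

Put $h=\Delta_\ell/T_\ell^k$. Since $0<Q_\ell^{k-1}-Q_\ell^k\le2$, relation (2.1) gives

$$-Mh\le t_\ell\le-h/2,\qquad-Mh\le p_\ell\le2M/T_\ell^k.$$

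As $e_\ell=-g_\ell+o(1)$, it follows that

$$e_\ell\le2Mh+o(1),\qquad\text{and}\qquad e_\ell\ge h/2-o(1)\ \ \text{if }T_\ell^k>\sqrt\Gamma. \tag{4.9}$$

Together with (4.7), this gives $f_\ell\le\delta+o(1)$. Hence $f_\ell\le s(f_\ell)$, and $y^k\ge y^{k-1}/2$.

(b) If $f_\ell\le\delta/2$, then $e_\ell\ge\delta/2$, while $y^k\le2$ by (4.4) and (4.7). Otherwise $T_\ell^k>\sqrt\Gamma$, and (4.6) gives $\Delta_\ell\ge\delta F_\ell^k/(2M)-2G$. Also $T_\ell^k\le2P_\ell^{k-1}\le2(\gamma_\ell+2G+2)\le3\gamma_\ell$. Thus $h\ge\delta y^k/(6M)-o(1)$, and (4.9) applies.

(c) If $\ell=d$, then $q_{d+1}\ge\alpha-o(1)>0$. Otherwise, (a) and (4.8) give $u_{\ell+1}>0$ and $g_{\ell+1}\ge Ge_\ell-\delta-o(1)\ge-\frac14$. The statement about $P_{\ell+1}$ follows from Lemma 4.1. In every case $P_{\ell+1}^k\le4$. The rest follows by applying (4.7) and (4.8) to $i=\ell+1,\ell+2,\dots$ in turn.

(d) If $y^k>\frac12$, use $e_\ell\le\delta+o(1)$. Otherwise $T_\ell^k\ge\gamma_\ell/2$, and (4.6) gives $\Delta_\ell\le4\delta F_\ell^k+4G$. Thus $h\le8\delta y^k+o(1)$, and (4.9) applies.

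(e) Since $\delta=f_\ell+e_\ell$ and $F_\ell^k\ge\Gamma/2$, relations (4.6) and (4.9) give

$$\frac\delta2\le\frac{M\Delta_\ell}{F_\ell^k}+\frac{2M\Delta_\ell}{T_\ell^k}.$$

If $y^k\ge\frac12$, then $T_\ell^k\le\gamma_\ell/2+4G\le\gamma_\ell\le2F_\ell^k$, so that $\Delta_\ell\ge\kappa T_\ell^k$. If $y^{k-1}<\frac12$, then $F_\ell^k\le F_\ell^{k-1}+4G\le\gamma_\ell\le2T_\ell^k$, so that $\Delta_\ell\ge2\kappa F_\ell^k$. In the latter case, $F_\ell^{k-1}-F_\ell^k\ge\Delta_\ell-4G\ge\kappa F_\ell^k$. ∎

Lemmas 4.2 and 4.3, with (4.2), give the following *continuation rule*. If step $k$ is regular of level $\ell$ and satisfies (4.5), and if $P_{\ell+1}^k\le2$ and $y^k>1/\Gamma$, then step $k+1$ is regular of level $\ell$.

### 4.3. Proof of Theorem 4.1

Define

$$R(k)=\tfrac12k(k+1)\ \ \text{if }\nu=1,\qquad R(k)=2^k-1\ \ \text{if }\nu=2.$$

Let $J_0=0$. For $\ell\ge1$, let $J_\ell$ be the first $k>J_{\ell-1}$ with $F_\ell^k\le\gamma_{\ell+1}$, and let $K_\ell+1$ be the first $k>J_{\ell-1}$ with $F_\ell^k<\gamma_\ell/2$. We prove the following statements by induction on $\ell$, writing $J=J_{\ell-1}$.

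**(A)** The index $J$ is finite, step $J+1$ is regular of level $\ell$, and $P_\ell^J\le2$. At all steps $k\le J$, we have $f_i=o(1)$ for $i\ge\ell$.

**(B)** If $\ell\ge2$, then $K_{\ell-1}\ge\log_2\Gamma$, $\ J-K_{\ell-1}=O(\ln\Gamma)$, and

$$P_\ell^J\le2^{1-R(K_{\ell-1})+J-K_{\ell-1}}.$$

For $\ell=1$, they follow from the choice of starting point, since $V^0\le\alpha(d+1)+4\delta\gamma_1\le\gamma_1$. Assume them for some $\ell\le d$, and write $K=K_\ell$.

*Part 1: the progress of stage $\ell$.* Put $Y^k=G\delta y^k$. At regular steps that satisfy (4.5), Lemma 4.3 gives

$$\frac{Y^k}{12M}-o(1)\le Ge_\ell\le16MY^k+o(1), \tag{4.10}$$

and the lower bound does not need (4.5). Let $k_1$ and $k_2$ be the first indices after $J$ with $Y^k\le1/(80M)$ and $Y^k\le50M\delta$, respectively. Since $y^J\ge\frac12$ and $G\delta\ge300M$, we have $K<k_1\le k_2$.

At a regular step $k\le k_2$, we have $Y^k\ge Y^{k-1}/2\ge25M\delta$. Hence $Ge_\ell\ge2\delta$ and $y^k>1/\Gamma$. By the continuation rule, steps $J+1,\dots,k_2+1$ are regular. Lemma 4.3(e) shows that $K$ is finite and that

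$$k_1-K=O(1),\qquad k_2-k_1\le C_0.$$

At step $K+1$ we have $P_\ell\ge\gamma_\ell/2\ge\Gamma^2/2$, and $P_\ell$ at most doubles at each step after $J$. It follows from (A) that $K\ge\log_2\Gamma$, and hence $k_1\le2K$. For $\ell\ge2$, it follows in the same way from (B) that

$$K_\ell\ge K_{\ell-1}+R(K_{\ell-1}). \tag{4.11}$$

Moreover, (A) and Lemma 4.3(b) give

$$e_\ell\ge\delta/(25M)\qquad(1\le k\le K). \tag{4.12}$$

*Part 2: restoration of a shift in stage $\ell+1$.* Assume that $\ell<d$, and drop the subscript $\ell+1$. At all steps $1\le k\le k_2$, we have $u=\alpha+Ee_\ell$ and $g=Ge_\ell-\delta+o(1)$. Using (A), (4.10), (4.12) and $G\ge2E$, we obtain

$$\begin{aligned}
&\alpha\le u\le151M\ \text{ and }\ g>0&&\text{for }k\le k_2;\\
&u\ge6\ \text{ and }\ g-u\ge L^4/\alpha^2&&\text{for }k\le K;\\
&g-u\ge\alpha&&\text{for }k<k_1;\\
&g\le\tfrac14&&\text{for }k_1\le k\le k_2;\\
&g<\alpha/3&&\text{for }k=k_2.
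\end{aligned} \tag{4.13}$$

The third line uses $Ge_\ell\ge8\alpha$, and the last uses $800M^2\delta=\alpha/10$.

We claim that $t\le0$ at some step in $[k_1,k_2]$. Suppose not. We first show by induction that $p$, $q$ and $t$ are positive at every step $k\le k_2$. Put $\rho(k)=R(k)+1$, and note that $\rho(k+1)\le2\rho(k)$.

Assume positivity at all steps before $k$. At those steps $t>g-u$, and $T$ decreases. For $l=\min\{k,k_1\}-1$, we then have

$$T^l\le L^{-\rho(l)}.$$

If $\nu=2$, this follows from (4.13), $T^0\le1/L$ and Lemma A.1(c) of the Appendix. If $\nu=1$, apply Lemma A.1(a) with $L^4$ in place of $L$ up to step $\min\{l,K\}$, and use $l\le2K$ and $R(2K)\le4R(K)$.

Since $k-l\le C_0+1$, the choice of $L$ gives

$$T^{k-1}\le\Big(\frac{\alpha}{13\Lambda}\Big)^{\rho(k)}. \tag{4.14}$$

Lemma A.1(b) gives $Q^{k-1}\ge\Lambda^{-\rho(k)}$, so that $T^{k-1}<\alpha Q^{k-1}$.

At step $k$, Lemma 4.1(a) gives $p>0$. If $q\le0$, then $p\ge\alpha$. Because $s(p)\le1$, we would have

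$$Q^{k-1}+T^{k-1}=P^{k-1}\ge(1+\alpha)P^k\ge(1+\alpha)Q^{k-1},$$

a contradiction. Hence $q>0$. Finally, $t>0$ by (4.13) if $k<k_1$, and by supposition otherwise. This completes the induction.

Next we show that $p$ and $q$ remain comparable. Put $\omega_k=T^{k-1}/Q^k$. By (4.14) and Lemma A.1(b), $\omega_k\le(\alpha/13)^k$, so that $\sum_k\omega_k\le\alpha/12$. From (2.1) and $P=Q+T$,

$$\frac{r(q)}{1+\omega_k}\le r(p)\le r(q)+\omega_k.$$

Since $r(p)+r(q)\ge u\ge\alpha$, we have $r(q)\ge\alpha/4$, and therefore

$$\big|\ln\big(r(p)/r(q)\big)\big|\le4\omega_k/\alpha.$$

For a positive variable, (4.1) may be written as $s^{k+1}=1/(1+r^\lambda s^{\lambda-\nu})$, where $0\le\nu-\lambda\le1$. The map $\xi\mapsto\ln(1+\exp\xi)$ is nonexpansive. Thus $\sigma_k=|\ln(s^k(p)/s^k(q))|$ satisfies $\sigma_1=0$ and $\sigma_{k+1}\le\sigma_k+8\omega_k/\alpha$. It follows that

$$|\ln(p/q)|\le\sigma_k+4\omega_k/\alpha\le\tfrac23<\ln2,\qquad\text{so that}\qquad p>u/3. \tag{4.15}$$

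At step $k_2$, (4.13) and (4.15) give $t=g-p<0$. This contradiction proves the claim.

After the step provided by the claim, the shift of $t$ is at least $\frac12$. By Lemma 4.1(a) and (4.2), it remains so as long as $u>0$ and $g\le\frac14$. In particular, $s(t)\ge\frac12$ at step $k_2+1$.

The derivation of (4.15) for $k<k_1$ did not use the supposition. Hence $p\ge2$ for $k\le K$, and Lemma A.1(a) gives

$$P_{\ell+1}^K\le2^{1-R(K)}. \tag{4.16}$$

*Part 3: completion of stage $\ell$.* After step $K+1$, each regular step satisfying (4.5) divides $y$ by at least $1+\kappa$. Only $O(\ln\Gamma)$ consecutive steps of this kind can occur before $y\le1/\Gamma$.

If $\ell=d$, the continuation rule applies until $J_d$. If $\ell<d$, consider steps $k>k_2$ in turn. At each of them $s(t_{\ell+1})\ge\frac12$, so (4.5) holds. We have $u_{\ell+1}>0$, and (4.10) gives $g_{\ell+1}\le\frac14$, so the bound on the shift is preserved. By (4.16) and Lemma 4.3(c),

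$$P_{\ell+1}^k\le2^{1-R(K)+k-K}\le2,$$

because $k-K=O(\ln\Gamma)$ and $R(K)\ge\frac12(\log_2\Gamma)^2$. Thus, in both cases, all steps from $J+1$ to $J_\ell$ are regular of level $\ell$ and satisfy (4.5), and $J_\ell-K=O(\ln\Gamma)$. If $\ell<d$, this proves (B) for $\ell+1$.

It remains to bound the gap at $J_\ell$. If $\ell\ge2$, then (B) and (4.11) give

$$J_\ell-J\ge\tfrac12(\log_2\Gamma)^2-O(\ln\Gamma).$$

By Lemma 4.2, these steps reduce $\sum_{i<\ell}F_i$ from at most $\gamma_\ell/\delta$ to at most $\gamma_{\ell+1}$. At index $J_\ell$ we also have $F_\ell\le\gamma_{\ell+1}$, and $F_i\le2\gamma_i$ for $i>\ell$. Hence, for every $\ell$,

$$V^{J_\ell}\le2\alpha(d+1)+6\delta\gamma_{\ell+1}\le\gamma_{\ell+1}.$$

If $\ell<d$, then $F_{\ell+1}^{J_\ell}\ge\gamma_{\ell+1}-2>\gamma_{\ell+2}$, and we have shown that the shift of $t_{\ell+1}$ is at least $\frac12$. The other requirements of (A) follow from Lemmas 4.2 and 4.3 and (4.2). This completes the induction on $\ell$.

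*Part 4: conclusion.* After step $J_d$, Lemma 4.2 applies with $\ell=d+1$, and $q_{d+1}\ge\alpha/2$. Every $Q_i$ and $F_i$ then decreases geometrically, so that $z^k\to z^*$. By (2.2), $p_i$ and $t_i$ tend to zero, and (4.3) gives $x^k\to x^*$. This proves (ii).

For $1\le k\le K_d$, we have $V^k\ge V^{K_d}\ge\delta\gamma_d/2\ge1$. By (4.12), $\|x^k-x^*\|_\infty\ge\theta$ with $\theta=\delta/(25M)$. We may assume that $K_1\ge\log_2\Gamma\ge8$. If $\nu=1$, then (4.11) gives $K_\ell/2\ge(K_{\ell-1}/2)^2$, so that $K_d\ge2^{2^d}$. If $\nu=2$, it gives $K_\ell\ge2^{K_{\ell-1}}$, so that $K_d\ge\operatorname{tow}_d(2)$. This proves (iii). ∎

## 5. Scope of the Bounds

In both constructions, the problem and starting point have size polynomial in the number of variables. Hence no tower of fixed height in the input size bounds the number of subproblems for the method (3.2), or for (4.1) with $\nu=2$. This remains true however efficiently each subproblem is solved.

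The delay comes from reducing a shift and later restoring it. Algorithm WS of [GMSW87] never increases a shift, so Lemma 2.2 applies to it. Our bounds also do not cover Lagrangian shifts that are allowed to approach the singularities arbitrarily closely, or the algorithm of [CGT97], which tests its progress before updating the multipliers.

The results are for exact arithmetic. The reduced costs in our examples become far too small for floating-point representation, and imposing a positive floor on them gives a different method. We do not know whether the updates (4.1) converge on every linear program with a bounded feasible region.

## Appendix

The following lemma concerns one variable, whose index is omitted. The function $R$ is defined in Section 4.3.

**Lemma A.1.** *Let scalar sequences $\{x^l\}$, $\{s^l\}$ and $\{z^l\}$ satisfy (2.1) and (4.1), with $s^1=1$. Let $L\ge1$ and $0<\alpha\le1$.*

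*(a) If $x^l\ge L$ for $l\le k$, then $z^k\le z^0L^{-R(k)}$.*

*(b) If $0\le x^l\le L$ for $l\le k$, then $z^k\ge z^0(L^2+1)^{-R(k)}$.*

*(c) If $\nu=2$, $x^1\ge L^2/\alpha^2$ and $x^l\ge\alpha$ for $l\le k$, then $z^k\le z^0L^{-R(k)}$.*

**Proof.** Put $n_l=R(l)-R(l-1)$, which is $l$ if $\nu=1$ and $2^{l-1}$ if $\nu=2$.

In case (a), $s^{l+1}\le(s^l)^\nu/L$. Induction gives $s^l\le L^{1-n_l}$, and hence $z^l/z^{l-1}\le s^l/L\le L^{-n_l}$.

In case (b), $s^l\le1$, so the denominators in (2.1) and (4.1) are at most $L^2+1$. The same argument applies with the inequalities reversed and $L^2+1$ in place of $L$.

In case (c), the shift at step 2 is at most $\alpha^2/L^2$, and $s^{l+1}\le(s^l)^2/\alpha^2$. Thus, for $l\ge2$, we have $s^l\le\alpha^2L^{-n_l}$ and $z^l/z^{l-1}\le s^l/\alpha\le L^{-n_l}$. Also $z^1/z^0\le1/L$.

In each case, the result follows by multiplying the ratios. ∎

## References

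[ABGJ18] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2, 140–178, 2018.

[APPS26] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[ATB99] A. Auslender, M. Teboulle, and S. Ben-Tiba. Interior proximal and multiplier methods based on second order homogeneous kernels. *Math. Oper. Res.*, 24, 645–668, 1999.

[BT90] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 165–170, 1990.

[BZ97] A. Ben-Tal and M. Zibulevsky. Penalty/barrier multiplier methods for convex programming problems. *SIAM J. Optim.*, 7, 347–366, 1997.

[CGT97] A. R. Conn, N. Gould, and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Math. Comp.*, 66, 261–288, 1997.

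[CLS24] H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.

[DJL+17] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems 30*, 2017.

[GMSW87] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright. Shifted barrier methods for linear programming. Report SOL 87-9, Department of Operations Research, Stanford University, 1987. Reprinted 1991.

[IST94] A. N. Iusem, B. F. Svaiter, and M. Teboulle. Entropy-like proximal methods in convex programming. *Math. Oper. Res.*, 19, 790–814, 1994.

[KM72] V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, New York, 1972.

[LWCC21] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

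[MS89] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 14, 97–146, 1989.

[Pol92] R. Polyak. Modified barrier functions (theory and methods). *Math. Program.*, 54, 177–222, 1992.

[Pow95] M. J. D. Powell. Some convergence properties of the modified log barrier method for linear programming. *SIAM J. Optim.*, 5, 695–739, 1995.

[PT97] R. Polyak and M. Teboulle. Nonlinear rescaling and proximal-like methods in convex optimization. *Math. Program.*, 76, 265–284, 1997.

[TB93] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Math. Program.*, 60, 1–19, 1993.
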